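\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{hyp}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A chi-square bound for conditionally Gaussian vectors\\
and a short proof of the optimal rates for wide neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Celli and Peccati (2025) proved that a fully connected Gaussian network of width $n$,
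observed with its derivatives at finitely many inputs, lies within $O(1/n)$ of its Gaussian
limit in the total variation and 2-Wasserstein distances. We give a short proof of this
theorem and of the abstract bounds behind it. The proof rests on one chi-square estimate,
read off from a classical Gaussian integral. The same estimate carries the error through
the hidden layers, so the cumulant bounds of Hanin (2024) are no longer needed. The only
non-elementary input is Talagrand's transport inequality. We also prove the matching lower
bound and the estimate for Bayesian posteriors.
\end{abstract}

\tableofcontents

\section{Introduction and statement of the main results}

\subsection{Overview}

By a theorem of Neal \cite{Neal} and its later extensions, a randomly initialized neural
network becomes Gaussian as its hidden layers widen. The purpose of this paper is to give a
simpler proof of the following quantitative version, due to Celli and Peccati
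\cite[Theorems 1, 5 and 6]{CP}.

\begin{theorem}[Informal version of Theorems \ref{t:net} and \ref{t:bayes}]
Consider a fully connected network of fixed depth and width $n$, with Gaussian parameters
and non-degenerate limiting covariances. The joint law of its values and derivatives at
finitely many inputs is within $O(1/n)$ of the Gaussian limit, in total variation and in
the 2-Wasserstein distance. For the values this order cannot be improved. The total
variation bound is inherited by the posterior laws associated with a bounded likelihood.
\end{theorem}

Given the hidden layers, the output is Gaussian with a random covariance $A$, close to a
deterministic matrix $K$. One therefore has two things to prove:
\begin{enumerate}
\item[(I)] the law of such a vector differs from $\mathcal N(0,K)$ only to first order in
the bias $\E[A]-K$, and to second order in the fluctuation $A-K$;
\item[(II)] for a network, the bias is $O(1/n)$ and the fluctuation is $O(1/\sqrt n)$.
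\end{enumerate}
In \cite{CP}, step (I) is a fourth-order expansion of the relative entropy along an
interpolation, and step (II) is taken from \cite{Hanin}. Here step (I) comes from the
chi-square divergence, which is quadratic in the density and can be computed exactly
(Lemma \ref{l:chi}). A chi-square bound also controls unbounded and discontinuous test
functions. For this reason step (II) follows by applying step (I) to each hidden layer.

\subsection{Main abstract bounds}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Hilbert--Schmidt norm of a
matrix, and $\|\cdot\|_{op}$ for the operator norm. The centered Gaussian law with
covariance $M$ is denoted by $\gamma_M$. The distances $d_{TV}$, $W_s$ and the relative
entropy $D$ are recalled in Section \ref{s:pre}.

\begin{hyp}\label{h:cg}
The vector $G$ has law $\gamma_K$, where $K\in\R^{d\times d}$ is invertible. Conditionally
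on some $\sigma$-field, the vector $F$ has law $\gamma_A$, where $A$ is a random positive
semi-definite matrix with $\E\|A\|^2<\infty$.
\end{hyp}

The bounds are expressed through
\[
B:=K^{-1/2}(A-K)K^{-1/2},\qquad \beta:=\|\E[B]\|,\qquad m_k:=\E\|B\|^k .
\]

\begin{theorem}\label{t:ent}
Under Assumption \ref{h:cg}, suppose that $\E\|A\|^8<\infty$, that $A$ is a.s.\ invertible
and that $\E\|A^{-1}\|^2<\infty$. Then
\[
D(F\|G)\le \beta^2+\Big(12+2\|K\|_{op}\,\E\big[\|A^{-1}\|_{op}^2\big]^{1/2}\Big)\,m_8^{1/2}.
\]
\end{theorem}

In the next statement $A$ may be singular.

\begin{theorem}\label{t:dist}
Under Assumption \ref{h:cg},
\begin{equation}\label{e:dist}
d_{TV}(F,G)\le \tfrac12\beta+5m_2,\qquad
W_2(F,G)\le \|K\|_{op}^{1/2}\big(\beta+4m_4^{1/2}\big).
\end{equation}
Moreover, if $h:\R^d\to\R$ is Borel, $|h(x)|\le C_h(1+\|x\|^2)^k$ for some $k\ge2$, and
$m_k<\infty$, then
\begin{equation}\label{e:test}
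\big|\E[h(F)]-\E[h(G)]\big|\le C\,(\beta+m_2+m_k),
\end{equation}
where $C$ depends only on $d$, $K$, $k$ and $C_h$.
\end{theorem}

\begin{remark}
Let $\lambda$ be the smallest eigenvalue of $K$. Then $\beta\le\|\E[A]-K\|/\lambda$ and
\[
m_2\le m_4^{1/2}\le m_8^{1/4}\le \lambda^{-2}\,\E\big[\|A-K\|^8\big]^{1/4}.
\]
Thus Theorem \ref{t:ent} and \eqref{e:dist} contain Theorems 2 and 3 of \cite{CP}. The
constants are smaller than the explicit ones in \cite[Theorems 11 and 12]{CP} and do not
involve $d$. In place of eight moments, \eqref{e:dist} uses two for $d_{TV}$ and four
for $W_2$.
\end{remark}

\subsection{Neural networks and their conditional covariances}

Fix integers $L,n_0,\dots,n_{L+1}\ge1$ and a function $\sigma:\R\to\R$. For $x\in\R^{n_0}$
and $1\le \ell\le L$, set
\[
z^{(1)}_j(x)=b^{(1)}_j+\sum_{k=1}^{n_0}W^{(1)}_{jk}x_k,\qquad
z^{(\ell+1)}_j(x)=b^{(\ell+1)}_j+\sum_{k=1}^{n_\ell}W^{(\ell+1)}_{jk}\,
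\sigma\big(z^{(\ell)}_k(x)\big),
\]
where $z^{(\ell)}$ has $n_\ell$ coordinates. The next two assumptions are those of \cite{CP}.

\begin{hyp}\label{h:init}
The parameters are independent, with $b^{(\ell)}_j\sim\mathcal N(0,C_b)$ and
$W^{(\ell)}_{jk}\sim\mathcal N(0,C_W/n_{\ell-1})$, where $C_b\ge0$ and $C_W>0$.
\end{hyp}

\begin{hyp}\label{h:sigma}
For some integer $r\ge1$, either $\sigma\in C^r$, or $\sigma\in C^{r-1}$ and
$\sigma^{(r-1)}$ is piecewise linear with finitely many pieces. The function
$\sigma^{(r)}$, set equal to $0$ where it does not exist, is polynomially bounded.
\end{hyp}

Let $g^{(\ell)}$ be a centered real Gaussian field with covariance $K^{(\ell)}$, where
\[
K^{(1)}(x,y)=C_b+\frac{C_W}{n_0}\langle x,y\rangle,\qquad
K^{(\ell+1)}(x,y)=C_b+C_W\,\E\big[\sigma(g^{(\ell)}(x))\,\sigma(g^{(\ell)}(y))\big].
\]
The limit field $G^{(L+1)}$ consists of $n_{L+1}$ independent copies of $g^{(L+1)}$.
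Derivatives of these Gaussian fields are taken in mean square. They agree a.s.\ with the
pathwise derivatives whenever the latter exist.

Fix a finite set $\mathcal X\subset\R^{n_0}\setminus\{0\}$, an integer $0\le q\le r$, and
directional derivatives $V_1,\dots,V_p$ on $\R^{n_0}$. For a multi-index
$J=(j_1,\dots,j_p)$ put $V^J=V_1^{j_1}\cdots V_p^{j_p}$. We define the \emph{jet} $\J u$ of
a function $u$, and the limiting covariance matrices, by
\[
\J u:=\big(V^Ju(x)\big)_{x\in\mathcal X,\ |J|\le q},\qquad
K_\ell:=\big(V^J_xV^{J'}_yK^{(\ell)}(x,y)\big)_{(x,J),(y,J')} .
\]
Where the chain rule applies, it takes the form $\J(\sigma\circ u)=\Psi(\J u)$. Each
coordinate of $\Psi(w)$ is a fixed polynomial in the variables $w_{x,J}$ and
$\sigma^{(i)}(w_{x,0})$, $0\le i\le q$. Hence $\Psi$ is Borel and polynomially bounded, and
so is the matrix-valued function
\[
f(w):=C_b\,\mathbf e\mathbf e^T+C_W\,\Psi(w)\Psi(w)^T,
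\]
where $\mathbf e$ is the jet of the constant function $1$. Let $\mathcal F_\ell$ be
generated by the parameters of the first $\ell$ layers, with $\mathcal F_0$ trivial.

\begin{lemma}\label{l:chain}
Under Assumptions \ref{h:init} and \ref{h:sigma}, the jets below exist a.s., and:
\begin{enumerate}
\item[\rm(i)] given $\mathcal F_{\ell-1}$, the vectors $\J z_j^{(\ell)}$, $j\le n_\ell$,
are independent with law $\gamma_{A_\ell}$, where
\[
A_1=K_1,\qquad A_{\ell+1}=\frac1{n_\ell}\sum_{j=1}^{n_\ell}f\big(\J z^{(\ell)}_j\big);
\]
\item[\rm(ii)] $\J g^{(\ell)}$ has law $\gamma_{K_\ell}$, and
$K_{\ell+1}=\int f\,d\gamma_{K_\ell}$.
\end{enumerate}
\end{lemma}

This standard lemma is obtained by differentiating the two recursions above; compare
\cite[Lemma 7.1]{Hanin} and \cite[Remarks 4 and 12]{CP}. We justify the differentiation in
Section \ref{ss:chain}, including the case where $\sigma^{(r)}$ has jumps.

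\subsection{Main results: optimal rates at large width}

From now on $n:=\min\{n_1,\dots,n_L\}$. In statements about networks, constants may depend
on $\sigma,C_b,C_W,L,n_0,\mathcal X,q$ and the $V_i$, but not on $n_1,\dots,n_{L+1}$.

\begin{theorem}\label{t:net}
Suppose that Assumptions \ref{h:init} and \ref{h:sigma} hold and that
$K_2,\dots,K_{L+1}$ are invertible.
\begin{enumerate}
\item[\rm(i)] There is a constant $C$ such that, for all widths,
\[
\max\Big\{d_{TV}\big(\J z^{(L+1)},\J G^{(L+1)}\big),\,
W_2\big(\J z^{(L+1)},\J G^{(L+1)}\big)\Big\}\le C\,\frac{n_{L+1}}{n}.
\]
\item[\rm(ii)] Suppose that $\sigma$ is not constant and that $n_L\le\Lambda n$ for a fixed
$\Lambda$. There is $c>0$ such that, for all large $n$, all $x\in\mathcal X$ and every
centered Gaussian variable $Y$,
\[
\min\Big\{d_{TV}\big(z_1^{(L+1)}(x),Y\big),\,W_1\big(z_1^{(L+1)}(x),Y\big)\Big\}\ge\frac cn .
\]
\end{enumerate}
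\end{theorem}

\subsection{Remarks on Theorem \ref{t:net}}

\begin{remark}
Theorem 5 of \cite{CP} concerns a selection of coordinates of $\J z_1^{(L+1)}$, for
comparable widths. It follows from (i), because discarding coordinates increases neither
distance. For the same reason, and since $W_1\le W_2$, part (ii) gives the optimality of
the rate for any number of inputs. It applies both to the Gaussian limit and to the
Gaussian law with matching covariance considered in \cite[Remark 13]{CP}. A constant
$\sigma$ must be excluded in (ii), since the output is then exactly Gaussian.
\end{remark}

\begin{remark}
We do not need Assumption 4 of \cite{CP}, on the existence of mixed derivatives of the
conditional covariances. Nor do we need $K_1$ to be invertible, as is required there. The
latter condition is restrictive: since $z^{(1)}$ is affine, $K_1$ is singular whenever
$q\ge2$, or $q=1$ and $\mathcal X$ contains two points.
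\end{remark}

\subsection{Application to Bayesian posteriors}

Let $\LL\ge0$ be a bounded Borel function, the likelihood of the data. If
$\E[\LL(Z)]>0$, we write $Z_{|\LL}$ for a vector with the posterior law
$S\mapsto\E[1_S(Z)\LL(Z)]/\E[\LL(Z)]$.

\begin{theorem}\label{t:bayes}
In the setting of Theorem \ref{t:net}{\rm(i)}, let $Z=\J z^{(L+1)}$ and $G=\J G^{(L+1)}$.
If $\E[\LL(Z)]$ and $\E[\LL(G)]$ are positive, then
\[
d_{TV}\big(Z_{|\LL},G_{|\LL}\big)\le
\frac{2C\|\LL\|_\infty}{\E[\LL(G)]}\,\frac{n_{L+1}}{n}.
\]
\end{theorem}

Since $2\le1+\|\LL\|_\infty/\E[\LL(Z)]$, this contains \cite[Theorem 6]{CP}. The function
$\LL$ may ignore some coordinates, so prediction at new inputs is covered as well.

\subsection{Literature review}

\subsubsection{Earlier proofs of the rate $1/n$}

Basteri and Trevisan \cite{BT} obtained the rate $n^{-1/2}$ in $W_2$. For a single input,
Favaro, Hanin, Marinucci, Nourdin and Peccati \cite{FHMNP} proved the rate $1/n$ by Stein's
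method and gave a matching lower bound. Trevisan \cite{Trev} reached $1/n$ in Wasserstein
distances for several inputs and Lipschitz activations, through a quantitative central
limit theorem for the random covariance. Celli and Peccati \cite{CP} then treated total
variation and derivatives in any dimension.

Two later works bound the total variation distance without entropy, on the way to
higher-order approximations. Celli \cite{Celli} proves Edgeworth expansions of every order.
Nica and Ortmann \cite{NO} expand Gaussian expectations along a segment of covariance
matrices, obtaining the rate $1/n$ and a correction with error $O(n^{-2})$. These
expansions give finer information than Theorem \ref{t:net}. They do not cover its $W_2$
part or Theorem \ref{t:ent}, and for step (II) both rely on Hanin's estimates
\cite{Hanin}. For Lipschitz activations and more general weights, estimates on the random
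covariances are also given in \cite{CelliW}. The proof below covers both steps and both
distances, and it uses no interpolation of covariances, Hermite polynomials or cumulants.

\subsubsection{Origin of the ingredients}

Computing the chi-square divergence of a mixture with two independent copies of the mixing
variable is the second moment method of Ingster and Suslina \cite{IS}. Identity
\eqref{e:det} is well known from minimax lower bounds for covariance estimation; see Cai
and Zhou \cite[Lemma 9]{CZ} and also \cite[Lemma A.1]{FRW}. The idea of isolating the event
where $A$ is close to $K$ comes from \cite{Trev,CP}, and the coupling through a common
Gaussian vector is used in \cite{BT,CP,GKR}. The convexity step in Section \ref{s:ent} and
the argument for posteriors follow \cite{CP}. Inductions that compare $A_{\ell+1}$ with its
conditional mean appear in \cite{Hanin,BT,Trev}, and lower bounds through characteristic
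functions in \cite{FHMNP}. Our contribution is the observation that one chi-square estimate
can replace both the entropy expansion and the cumulant bounds.

\subsection{Structure of the paper}

Section \ref{s:pre} lists the general facts that we use. Section \ref{s:ent} proves the
chi-square estimate and Theorem \ref{t:ent}, and Section \ref{s:dist} proves Theorem
\ref{t:dist}. Section \ref{s:cov} carries out step (II). The Appendix deduces Theorems
\ref{t:net} and \ref{t:bayes} and verifies Lemma \ref{l:chain}.

\section{Preliminaries}\label{s:pre}

\subsection{Distances and divergences}

For probability measures $\mu,\nu$ on $\R^d$, let $d_{TV}(\mu,\nu)=\sup_S|\mu(S)-\nu(S)|$,
the supremum being over Borel sets. Let $W_s(\mu,\nu)$ be the infimum of
$\E[\|X-Y\|^s]^{1/s}$ over all $X\sim\mu$ and $Y\sim\nu$. If $\rho=d\mu/d\nu$ exists, set
\[
D(\mu\|\nu)=\int\rho\log\rho\,d\nu,\qquad
\chi^2(\mu\|\nu)=\int(\rho-1)^2d\nu=\int\rho^2d\nu-1 .
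\]
Applied to random vectors, these symbols refer to their laws. The map
$\mu\mapsto D(\mu\|\nu)$ is convex. The inequality $\log\rho\le\rho-1$ and the
Cauchy--Schwarz inequality give
\begin{equation}\label{e:compare}
D\le\chi^2,\qquad d_{TV}\le\tfrac12\sqrt{\chi^2},\qquad
\Big|\int h\,d\mu-\int h\,d\nu\Big|\le\|h\|_{L^2(\nu)}\sqrt{\chi^2}.
\end{equation}
Talagrand's inequality \cite{Tal} states that, for the standard Gaussian law $\gamma_I$ and
every probability measure $\mu\ll\gamma_I$,
\begin{equation}\label{e:tal}
W_2(\mu,\gamma_I)^2\le2D(\mu\|\gamma_I).
\end{equation}

\subsection{Moments of averages}

If $\xi_1,\dots,\xi_m$ are i.i.d.\ integrable real variables and $s\ge2$ is an even
integer, then
\begin{equation}\label{e:avg}
\E\Big|\frac1m\sum_{j=1}^m(\xi_j-\E\xi_j)\Big|^s\le C_s\,m^{-s/2}\,\E|\xi_1|^s .
\end{equation}
Indeed, when the power of the sum is expanded, a term has mean zero if some index occurs in
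it exactly once. There remain $O(m^{s/2})$ terms, and by H\"older's inequality each has
mean at most $2^s\E|\xi_1|^s$.

\section{Chi-square divergence and entropy of a conditionally Gaussian law}\label{s:ent}

Throughout Sections \ref{s:ent} and \ref{s:dist}, $N$ is a standard Gaussian vector in
$\R^d$, independent of the random matrices.

\begin{lemma}\label{l:chi}
If $M$ is a random symmetric matrix with $\|M\|\le\frac12$ a.s., then
\[
\chi^2\big(\sqrt{I+M}\,N\,\big\|\,N\big)\le\tfrac12\big(\|\E[M]\|+2\,\E\|M\|^2\big)^2 .
\]
\end{lemma}

\begin{proof}
Let $M'$ be an independent copy of $M$, and let $\phi_\Sigma$ denote the density of
$\gamma_\Sigma$. The matrix $Q=(I+M)^{-1}+(I+M')^{-1}-I$ satisfies $Q\ge\frac13I$ and
$(I+M)Q(I+M')=I-MM'$. Evaluating a Gaussian integral and expanding the logarithm of the
determinant, we get
\begin{equation}\label{e:det}
\int_{\R^d}\frac{\phi_{I+M}\,\phi_{I+M'}}{\phi_I}\,dx=\det(I-MM')^{-1/2}=e^u,
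\qquad u:=\sum_{k\ge1}\frac{\tr\big((MM')^k\big)}{2k}.
\end{equation}
Put $t=\|M\|\,\|M'\|\le\frac14$. Since $|\tr((MM')^k)|\le t^k$, we have
$|u-\frac12\tr(MM')|\le t^2$ and $|u|\le t$. Hence
\[
e^u-1\le u+u^2\le\tfrac12\tr(MM')+2t^2 .
\]
The density of $\sqrt{I+M}\,N$ is $\E[\phi_{I+M}]$, so Tonelli's theorem and independence
give
\[
\chi^2\big(\sqrt{I+M}\,N\,\big\|\,N\big)=\E[e^u]-1
\le\tfrac12\|\E[M]\|^2+2\big(\E\|M\|^2\big)^2 . \qedhere
\]
\end{proof}

Now let Assumption \ref{h:cg} hold, and define
\[
E:=\{\|B\|\le\tfrac12\},\qquad X:=\sqrt{I+B}\,N,\qquad
\widetilde X:=\sqrt{I+B1_E}\,N .
\]
Then $K^{1/2}X\sim F$ and $K^{1/2}N\sim G$. The vector $\widetilde X$ equals $X$ on $E$ and
$N$ on $E^c$. We shall repeatedly use that $1<2\|B\|$ on $E^c$. For instance,
$\|\E[B1_E]\|\le\beta+2\E[\|B\|^21_{E^c}]$, so Lemma \ref{l:chi} with $M=B1_E$ yields
\begin{equation}\label{e:key}
\chi^2(\widetilde X\|N)\le\tfrac12(\beta+2m_2)^2 .
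\end{equation}

\begin{proof}[Proof of Theorem \ref{t:ent}]
Let $\theta=\PP(E)$, and let $\nu$ be the law of $X$ given $E$ (take $\nu=\gamma_I$ if
$\theta=0$). By convexity,
\[
D(F\|G)=D(X\|N)\le\theta D(\nu\|\gamma_I)+\E\big[D(\gamma_{I+B}\|\gamma_I)1_{E^c}\big].
\]
The law of $\widetilde X$ is $\theta\nu+(1-\theta)\gamma_I$, so
$\chi^2(\widetilde X\|N)=\theta^2\chi^2(\nu\|\gamma_I)$. Also
$\chi^2(\nu\|\gamma_I)\le\frac12$, by Lemma \ref{l:chi} under $\PP(\cdot\,|E)$. Writing
$\theta=\theta^2+\theta(1-\theta)$ and using \eqref{e:key} and $1-\theta\le16m_4$, we obtain
\[
\theta D(\nu\|\gamma_I)\le\theta\chi^2(\nu\|\gamma_I)
\le\tfrac12(\beta+2m_2)^2+\tfrac12(1-\theta)\le\beta^2+12m_4\le\beta^2+12m_8^{1/2}.
\]
Next, let $t_i>-1$ be the eigenvalues of $B$. Since $\log(1+t)\ge t/(1+t)$ and
$(I+B)^{-1}=K^{1/2}A^{-1}K^{1/2}$, on $E^c$ we have
\[
D(\gamma_{I+B}\|\gamma_I)=\frac12\sum_i\big(t_i-\log(1+t_i)\big)
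\le\frac12\sum_i\frac{t_i^2}{1+t_i}\le2\|B\|^4\,\|K\|_{op}\|A^{-1}\|_{op}.
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Bounds on distances and on test functions}\label{s:dist}

\begin{proof}[Proof of Theorem \ref{t:dist}]
It is enough to treat the pair $(X,N)$, that is, the case $K=I$. Indeed, the map $K^{1/2}$
preserves $d_{TV}$, multiplies $W_2$ by at most $\|K\|_{op}^{1/2}$, and changes only the
constant in the growth bound for $h$.

Set $\delta=\beta+2m_2$. By \eqref{e:key}, \eqref{e:compare} and \eqref{e:tal},
\[
d_{TV}(\widetilde X,N)\le\tfrac12\delta,\qquad W_2(\widetilde X,N)\le\delta,\qquad
\big|\E[h(\widetilde X)]-\E[h(N)]\big|\le\|h\|_{L^2(\gamma_I)}\,\delta .
\]
The vectors $X$ and $\widetilde X$ differ only on $E^c$. On that event, $1+\|X\|^2$ and
$1+\|\widetilde X\|^2$ are at most $3\|B\|(1+\|N\|^2)$. Using also $|\sqrt{1+t}-1|\le|t|$
for $t\ge-1$, we find
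\begin{align*}
d_{TV}(X,\widetilde X)&\le\PP(E^c)\le4m_2,\\
W_2(X,\widetilde X)^2&\le\E\big[\|\sqrt{I+B}-I\|^21_{E^c}\big]
\le\E\big[\|B\|^21_{E^c}\big]\le4m_4,\\
\E|h(X)-h(\widetilde X)|&\le2\cdot3^kC_h\,\E\big[(1+\|N\|^2)^k\big]\,m_k .
\end{align*}
The three claims follow from the triangle inequality.
\end{proof}

\section{Bounds on the conditional covariances of a network}\label{s:cov}

\begin{prop}\label{p:cov}
Under the assumptions of Theorem \ref{t:net}, for every $\ell\le L+1$ and $s\ge1$,
\[
\|\E[A_\ell]-K_\ell\|\le\frac Cn,\qquad
\E\big[\|A_\ell-K_\ell\|^s\big]^{1/s}\le\frac{C_s}{\sqrt n}.
\]
\end{prop}

\begin{proof}
Both quantities vanish for $\ell=1$. Assume the bounds for some $\ell\le L$ and all $s$.
Put $\Phi(M)=\int f\,d\gamma_M$. By Lemma \ref{l:chain},
\[
A_{\ell+1}-K_{\ell+1}
=\underbrace{A_{\ell+1}-\Phi(A_\ell)}_{U}+\underbrace{\Phi(A_\ell)-\Phi(K_\ell)}_{R}.
\]
Given $\mathcal F_{\ell-1}$, the matrix $U$ is an average of $n_\ell\ge n$ centered i.i.d.\
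matrices. For even $s$, applying \eqref{e:avg} conditionally to each entry gives
\[
\E\|U\|^s\le C_s\,n^{-s/2}\,\E\big\|f(\J z_1^{(\ell)})\big\|^s\le C'_s\,n^{-s/2},
\]
because $f$ is polynomially bounded and every moment of $A_\ell$ is bounded uniformly in
the widths. Moreover $\E[U]=0$.

If $\ell=1$, then $R=0$. If $\ell\ge2$, then $K_\ell$ is invertible, and we apply
\eqref{e:test} twice to the entries of $f$, with $K=K_\ell$ and a suitable $k\ge2$. First
we take for $A$ the random matrix $A_\ell$, and then each of its values, regarded as a
deterministic matrix. With $\Delta=\|A_\ell-K_\ell\|$, this gives
\[
\|\E[R]\|\le C\big(\|\E[A_\ell]-K_\ell\|+\E[\Delta^2]+\E[\Delta^k]\big),\qquad
\|R\|\le C\big(\Delta+\Delta^2+\Delta^k\big).
\]
By the induction hypothesis, the first bound is $O(1/n)$ and the second is $O(1/\sqrt n)$
in every $L^s$.
\end{proof}

\section{Appendix}

\subsection{Proofs of Theorem \ref{t:net} and Theorem \ref{t:bayes}}

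\begin{proof}[Proof of Theorem \ref{t:net}{\rm(i)}]
By Lemma \ref{l:chain}, Assumption \ref{h:cg} holds for $F=\J z^{(L+1)}$ and
$G=\J G^{(L+1)}$. The matrices $A$ and $K$ are block diagonal, with $n_{L+1}$ blocks equal
to $A_{L+1}$ and $K_{L+1}$ respectively. Proposition \ref{p:cov} gives
$\beta\le C\sqrt{n_{L+1}}/n$ and $m_2\le m_4^{1/2}\le Cn_{L+1}/n$. Now apply \eqref{e:dist}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:net}{\rm(ii)}]
Let $a_\ell$ and $\kappa_\ell$ be the diagonal entries of $A_\ell$ and $K_\ell$ with index
$(x,0)$. Write $a=a_{L+1}$, $\kappa=\kappa_{L+1}$ and $Z=z_1^{(L+1)}(x)$. Since
$\E[\cos(tZ)]=\E[e^{-t^2a/2}]$,
\[
\Var(e^{-a})=\E[\cos(2Z)]-\big(\E[\cos(\sqrt2Z)]\big)^2 .
\]
The right-hand side vanishes when $Z$ is replaced by a centered Gaussian variable $Y$. Both
cosines are bounded by $1$ and are $2$-Lipschitz, so
\[
\Var(e^{-a})\le6\min\{d_{TV}(Z,Y),W_1(Z,Y)\}.
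\]
Next, $|e^{-a}-e^{-\kappa}+e^{-\kappa}(a-\kappa)|\le\frac12(a-\kappa)^2$, and Proposition
\ref{p:cov} yields
\[
\Var(e^{-a})^{1/2}\ge e^{-\kappa}\Var(a)^{1/2}-C/n .
\]
It remains to show that $\Var(a)\ge c/n$ for large $n$. We have
$a=C_b+\frac{C_W}{n_L}\sum_j\sigma(z_j^{(L)}(x))^2$, and therefore
\[
\Var(a)\ge\E\big[\Var(a\,|\,\mathcal F_{L-1})\big]=\frac{C_W^2}{n_L}\,\E[v(a_L)],
\qquad v(t):=\Var\big(\sigma(\sqrt t\,\xi)^2\big),
\]
where $\xi\sim\mathcal N(0,1)$. The function $v\ge0$ is continuous. It is positive on
$(0,\infty)$, because $\sigma$ is continuous and not constant, and hence so is $\sigma^2$.
By Proposition \ref{p:cov}, $a_L\to\kappa_L$ in probability as $n\to\infty$. Here
$\kappa_L>0$, since $x\ne0$ if $L=1$ and $K_L$ is invertible otherwise. Thus
$\E[v(a_L)]\ge v(\kappa_L)/2$ for large $n$, and $n_L\le\Lambda n$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:bayes}]
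For a Borel set $S$, put $\mu(S)=\E[1_S(Z)\LL(Z)]$ and $\mu'(S)=\E[1_S(G)\LL(G)]$. Let $T$
and $T'$ be the total masses of $\mu$ and $\mu'$. Since $0\le1_S\LL\le\|\LL\|_\infty$, both
$|\mu(S)-\mu'(S)|$ and $|T-T'|$ are at most $\|\LL\|_\infty d_{TV}(Z,G)$. Hence
\[
\Big|\frac{\mu(S)}T-\frac{\mu'(S)}{T'}\Big|
\le\frac{\mu(S)}T\,\frac{|T'-T|}{T'}+\frac{|\mu(S)-\mu'(S)|}{T'}
\le\frac{2\|\LL\|_\infty}{T'}\,d_{TV}(Z,G),
\]
and Theorem \ref{t:net}(i) applies.
\end{proof}

\subsection{Proof of Lemma \ref{l:chain}}\label{ss:chain}

\begin{proof}[Proof of {\rm(i)}]
The fields $z_j^{(1)}$ are independent copies of $g^{(1)}$, which settles the first layer.
If the chain rule holds a.s.\ for each $\sigma\circ z_k^{(\ell)}$ at the points of
$\mathcal X$, then
\[
\J z_j^{(\ell+1)}=b_j^{(\ell+1)}\mathbf e
+\sum_kW_{jk}^{(\ell+1)}\,\Psi\big(\J z_k^{(\ell)}\big),
\]
and the claim follows from Assumption \ref{h:init}. The chain rule needs a justification
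only when $\sigma\notin C^r$. In that case $\sigma$ is piecewise polynomial. Choose a
finite set $S\subset\R$ such that, on each component of $\R\setminus S$, $\sigma$ is a
polynomial that vanishes either everywhere or nowhere.

Fix $x\in\mathcal X$. Call a function $u$ \emph{regular} if it is smooth near $x$ and
either $u(x)\notin S$ or $u\equiv0$ near $x$. For such $u$, the function $\sigma\circ u$ is
smooth near $x$ and obeys the chain rule at $x$. Moreover, if $\sigma\circ u$ vanishes at
$x$, then it vanishes near $x$. We show that all neurons are a.s.\ regular. This holds in
the first layer, where $z_j^{(1)}(x)$ has a density because $x\ne0$. If it holds in layer
$\ell$, then $z_j^{(\ell+1)}$ is smooth near $x$, and its value at $x$ is Gaussian given
$\mathcal F_\ell$. Where the conditional variance is positive, this value a.s.\ avoids $S$.
Where it is zero, $C_b=0$ and every $\sigma(z_k^{(\ell)}(x))$ vanishes, so
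$z_j^{(\ell+1)}\equiv0$ near $x$.
\end{proof}

\begin{proof}[Proof of {\rm(ii)}]
Let $\mathcal C^k$ be the class of random fields that are $C^k$ as maps from
$\R^{n_0}\setminus\{0\}$ to $L^s(\PP)$, for every $s\in[1,\infty)$. By H\"older's
inequality, this class is closed under products and Leibniz's rule holds in it. The affine
field $g^{(1)}$ belongs to $\mathcal C^r$, and its jet has law $\gamma_{K_1}$. Assume the
corresponding two facts for $g=g^{(\ell)}$.

For each $x\ne0$, the function $\sigma^{(r)}$ is a.s.\ continuous at $g(x)$. Indeed, it has
finitely many discontinuities. If it has any, then $\sigma\not\equiv0$, and the recursion
for the kernels gives $K^{(\ell)}(x,x)>0$ for every $\ell$. For $i<r$, write
\[
\sigma^{(i)}(g(y))-\sigma^{(i)}(g(x))
=\big(g(y)-g(x)\big)\int_0^1\sigma^{(i+1)}\big((1-t)g(x)+tg(y)\big)\,dt .
\]
As $y\to x$, both the integral and $\sigma^{(i+1)}(g(y))$ tend to $\sigma^{(i+1)}(g(x))$ in
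probability. They are bounded in every $L^s$, so they converge in every $L^s$. Thus
$\sigma^{(i)}(g)\in\mathcal C^1$, with gradient $\sigma^{(i+1)}(g)\nabla g$. Repeated use
of Leibniz's rule shows that $\sigma(g)\in\mathcal C^r$ and $\J\sigma(g)=\Psi(\J g)$.

Set $H=(\sqrt{C_b},\sqrt{C_W}\,\sigma(g))$, a $C^r$ map into $L^2(\PP;\R^2)$. By
definition,
\begin{equation}\label{e:iso}
K^{(\ell+1)}(x,y)=\E\big[g^{(\ell+1)}(x)g^{(\ell+1)}(y)\big]=\E\langle H(x),H(y)\rangle .
\end{equation}
So $H(x)\mapsto g^{(\ell+1)}(x)$ extends to a linear isometry between the closed spans, and
$g^{(\ell+1)}$ is $C^r$ in $L^2$. It belongs to $\mathcal C^r$ because all $L^s$ norms are
equivalent on a Gaussian space, and its jet is centered Gaussian. Differentiating
\eqref{e:iso} gives $K_{\ell+1}=\Cov(\J g^{(\ell+1)})=\E[f(\J g)]$, which completes the
induction.
\end{proof}

\end{document}
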